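\documentclass[a4paper,12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\DeclareMathOperator{\En}{\mathscr{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{The energy and the asymptotic existence\\ of strongly regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy of a graph is the sum of the moduli of its eigenvalues. For a
strongly regular graph of order $v$, it is asymptotically determined by $v$,
the edge density $p$ and the proportion $\varphi$ of eigenvalues equal to the
larger nontrivial eigenvalue. The classical families reach only special pairs
$(p,\varphi)$. We prove that there is no asymptotic restriction on these
parameters: for all $p,\varphi\in[0,1]$ there are strongly regular graphs of
order $(1+o(1))n$, density $p+o(1)$ and proportion $\varphi+o(1)$. It follows
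that, at every density and up to an error $o(n^{3/2})$, strongly regular graphs
take every energy between zero and the Koolen--Moulton bound.
\end{abstract}

\section{Introduction}

All graphs in this paper are finite and simple. If the adjacency matrix of $G$
has eigenvalues $\lambda_1,\ldots,\lambda_n$, then the {\em energy} of $G$, due
to Gutman \cite{gut}, is
$$\En(G)=\sum_{i=1}^n|\lambda_i|.$$
By a bound of Koolen and Moulton \cite{KM}, a graph of order $n$ and edge
density $p$ satisfies
\begin{equation}\label{KM}
\En(G)\le\left(\sqrt{p(1-p)}+o(1)\right)n^{3/2}.
\end{equation}
Du, Li and Li \cite{DLL} pointed out that bounds of this kind are seldom
attained, and they turned to typical graphs. Extending a result of Nikiforov
\cite{N1}, they showed that for fixed $p$ the random graph $G_n(p)$ reaches the
fraction $8/(3\pi)$ of (\ref{KM}).

Here we study the exceptional graphs. The nontrivial graphs attaining the exact
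form of the Koolen--Moulton bound are strongly regular. One is thus led to ask
which densities and energies strongly regular graphs can have, and this is the
existence problem for these graphs in its asymptotic form. A strongly regular
graph has three independent parameters, for which we may take the order $v$,
the degree $K$ and the multiplicity $f$ of the larger nontrivial eigenvalue.
Which points of the unit square are limits of $(K/v,f/v)$?

The graphs of Latin square type and of negative Latin square type accumulate on
the two diagonals of the square. Polar spaces, the constructions of Goethals and
Seidel \cite{GS}, Wallis \cite{W}, Fon-Der-Flaass \cite{FDF} and Muzychuk
\cite{Mu}, and the equiangular tight frames of Fickus and Jasper \cite{FJ} give
further special points. We refer to the monograph \cite{BV} for a survey. As
far as we know, the limit points of the published families form a nowhere dense
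set. We shall prove that {\em every} point of the square is a limit, and that
the order can be prescribed as well, up to a factor $1+o(1)$. The graphs are
exactly strongly regular. The result is asymptotic in that it prescribes their
parameters approximately, and only for large orders.

The paper is arranged as follows. In the next section we state the existence
theorem and determine the asymptotic range of the energy of strongly regular
graphs. The last section contains the construction.

\section{The energy of strongly regular graphs}

We first recall the spectral description of strongly regular graphs (see
\cite{BV}). A $K$-regular graph of order $v$, neither complete nor empty, is
{\em strongly regular} if and only if its adjacency matrix has just two
eigenvalues $\theta>\tau$ on the orthogonal complement of the all-ones vector.
We denote their multiplicities on that space by $f$ and $g$, so that $f+g=v-1$.
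Our main result is the following.

\begin{thm}\label{main}
For every $\varepsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$ and
all $p,\varphi\in[0,1]$, there is a strongly regular graph with
$$(1-\varepsilon)n\le v\le n,\qquad |K/v-p|<\varepsilon,\qquad
|f/v-\varphi|<\varepsilon.$$
\end{thm}

The proof is given in Section 3. Let us see what the theorem says about the
energy. The $v-1$ nontrivial eigenvalues have mean $\bar\lambda=-K/(v-1)$, and
the trace of the square of the adjacency matrix is $vK$. Summing over the
nontrivial eigenvalues, we get
$$\sum(\lambda_i-\bar\lambda)^2=\frac{fg(\theta-\tau)^2}{v-1}
=\frac{vK(v-1-K)}{v-1},\qquad
\sum|\lambda_i-\bar\lambda|=\frac{2fg(\theta-\tau)}{v-1}.$$
The last sum differs from $\En(G)$ by at most $2K$. Hence, if $v\to\infty$,
$K/v\to p$ and $f/v\to\varphi$, then
\begin{equation}\label{energy}
\En(G)=\left(2\sqrt{\varphi(1-\varphi)}\sqrt{p(1-p)}+o(1)\right)v^{3/2}.
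\end{equation}
Since $2\sqrt{\varphi(1-\varphi)}$ takes all values in $[0,1]$, we obtain the
following result.

\begin{thm}\label{en}
Let $0\le p\le1$ and $0\le c\le\sqrt{p(1-p)}$. Then there are strongly regular
graphs $G_n$ of order $(1+o(1))n$ and edge density $p+o(1)$ with
$$\En(G_n)=(c+o(1))n^{3/2}.$$
\end{thm}

By (\ref{KM}), no sequence of graphs of density $p+o(1)$ has a larger $c$.

\vspace{6pt}\noindent{\bf Remark 2.1.} The value $\varphi\approx0.2357$ gives
the energy of $G_n(p)$ found in \cite{DLL}. The value $\varphi=1/2$ gives
asymptotic equality in (\ref{KM}). Thus the graphs of nearly maximal energy
asked for in Conjecture 5 of Nikiforov \cite{N2} can be taken strongly regular,
apart from isolated vertices.

\vspace{6pt}\noindent{\bf Remark 2.2.} Let $\lambda$ and $\mu$ be the numbers
of common neighbours of two adjacent and of two nonadjacent vertices. Then
$\lambda-\mu=\theta+\tau$, so for $0<\varphi<1$ the ratio
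$(\lambda-\mu)/\sqrt v$ tends to
$(1-2\varphi)\sqrt{p(1-p)}/\sqrt{\varphi(1-\varphi)}$. At each density
$0<p<1$, this ratio can therefore tend to any real number.

\section{The construction of the graphs}

We begin with some notation. Fix a prime $q\ge13$ with $q\equiv1\pmod4$ and an
integer $k$ with $1\le k<q/2$, and put $\kappa=q-k$. We shall prove the
following more precise theorem.

\begin{thm}\label{exact}
Let $\varphi\in[0,1]$ and $\varepsilon>0$. There are positive integers
$a_1,b_1,d_0$ with $|b_1/(a_1+b_1)-\varphi|<\varepsilon$, and an increasing
sequence of positive integers $h$ whose consecutive ratios tend to $1$, with
the following property. Let $h$ be a term of the sequence, let $d$ be a
multiple of $d_0$ which is sufficiently large in terms of $h$, and set
\begin{equation}\label{m}
a=kha_1,\qquad b=khb_1,\qquad m=\frac{abq^d+\kappa b-ka}{k\kappa}.
\end{equation}
Then there is a strongly regular graph with
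$$v=mq^d,\qquad K=q^{d-1}(km-b),\qquad\theta=q^{d-1}a,\qquad\tau=-q^{d-1}b.$$
\end{thm}

\begin{proof}[\bf Proof of Theorem \ref{main}, assuming Theorem \ref{exact}]
Fix $h$ and let $d\to\infty$. Then $K/v\to k/q$ and
$v\sim(ka_1b_1/\kappa)h^2q^{2d}$. Also $f/v\to b_1/(a_1+b_1)$, because
$K+f\theta+g\tau=0$. Choose finitely many consecutive terms $h$ such that the
consecutive ratios of the numbers $h^2$ are below $1+\varepsilon/2$, while the
ratio of the last to the first exceeds $q^{2d_0}$. The orders obtained from
these terms meet $[(1-\varepsilon)n,n]$ for every large $n$.

The fractions $k/q$ are dense in $[0,1/2]$, and taking complements replaces the
limit $(p,\varphi)$ by $(1-p,1-\varphi)$. So finitely many of these families
have limits forming an $\varepsilon/2$-net of the square, and the theorem
follows.
\end{proof}

As in \cite{W,FDF,Mu}, the vertex set will consist of $m$ copies of $\F_q^d$,
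and two copies will be joined by comparing a linear form on one with a linear
form on the other. The adjacency matrix then splits into a quotient matrix of
order $m$ and many small matrices of character sums, and all of them must have
the same two nontrivial eigenvalues. The main new step is Lemma \ref{linked},
which converts an arbitrary signed graph into such a matrix of character sums.

The section has four parts. The first collects some standard matrices, the
second builds the quotient matrix, the third builds the small matrices, and the
fourth puts them together.

\subsection{Some auxiliary matrices}

A Hermitian matrix $X$ has {\em type $(a,b)$} if $(X-aI)(X+bI)=0$. Its {\em
support} is the graph formed by its nonzero off-diagonal entries. A {\em signed
graph} is a symmetric $\{0,\pm1\}$-matrix with zero diagonal. If it has type
$(a,b)$, then its support is $ab$-regular. A nonzero rational number is {\em
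smooth} if its numerator and denominator have no prime factor greater than $q$.
We write $J$ for an all-ones matrix.

Let $\omega=e^{2\pi i/q}$. For $D\subseteq\F_q$ put
$[D]=\sum_{x\in D}\omega^x$, and for $0<j<q$ let
$$\Omega_j=\{[D]:|D|=j\}.$$
Thus $\Omega_1$ is the group of $q$-th roots of unity, and $\Omega_j$ is closed
under conjugation and under multiplication by $\Omega_1$. Since $q$ is prime,
for a nonempty proper subset $D$ the number $[D]$ is nonzero and determines
$D$. By Parseval's identity, $\sum_{c\ne0}|[cD]|^2=|D|(q-|D|)$. Summing over
Galois conjugates, we see that
\begin{equation}\label{galois}
\sum_j|[D_j]|^2=w\in\Z\quad\Longrightarrow\quad
\sum_j|D_j|(q-|D_j|)=(q-1)w.
\end{equation}

For a positive integer $w$, take a basis $e_B$ indexed by the subsets $B$ of
$[w]=\{1,\ldots,w\}$, and set
$\gamma_je_B=(-1)^{|B\cap[j-1]|}e_{B\triangle\{j\}}$. The matrices
$\gamma_1,\ldots,\gamma_w$ are symmetric signed permutation matrices with
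disjoint supports, and they anticommute. Their sum $H_w$ is the signed
hypercube (see \cite{Hu}). It has order $2^w$ and satisfies $H_w^2=wI$. The
next lemma describes the well-known Laplacian of a simplex.

\begin{lem}\label{johnson}
For all positive integers $a,b$ there is a signed graph $S(a,b)$ of type
$(a,b)$ and order $\binom{a+b}{b}$. If $a$ is odd, it can be chosen with all
row sums equal to $-b$.
\end{lem}

\begin{proof}[\bf Proof]
Let $t=a+b$ and write $H_t=\partial+\partial^T$, where $\partial$ lowers the
size of a subset. From $H_t^2=tI$ we get $\partial^2=0$ and
$\partial\partial^T+\partial^T\partial=tI$. So the restriction $L$ of
$\partial^T\partial$ to the $b$-subsets satisfies $L^2=tL$. Its diagonal
entries are $b$ and its other entries are $0$ or $\pm1$. Take $S(a,b)=L-bI$.

Let $z=\partial\sum_{|B|=b+1}(-1)^{\sum_{j\in B}j}e_B$, so that $Lz=0$. The
coefficient of a $b$-set $B$ in $z$ is
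$$\pm\sum_{j\notin B}(-1)^{j-|B\cap[j-1]|}=\pm\sum_{i=1}^a(-1)^i.$$
This is $\pm1$ when $a$ is odd. In that case we conjugate $S(a,b)$ by
$\mathrm{diag}(z)$.
\end{proof}

A square matrix $W$ has {\em weight} $w$ if $WW^*=wI$. Let $S$ be a signed
graph of order $N$ and type $(a,b)$, and let $W$ have order $y$ and weight $w$.
Let $W_i$ act as $W$ on the $i$-th factor of $(\mathbb{C}^y)^{\otimes N}$ and
as the identity on the others. Define the block matrix
$$S[W]=\big(S_{ij}W_iW_j^*\big)_{i,j\in[N]}.$$
It has order $Ny^N$ and type $(wa,wb)$, being unitarily equivalent to
$wS\otimes I$. Each nonzero entry in its block $(i,j)$ is the product of
$S_{ij}$, an entry of $W$ and an entry of $W^*$.

We obtain suitable matrices $W$ from the generalized weighing matrices of
Berman \cite{Be} and a recursion of Golay--Rudin--Shapiro type.

\begin{lem}\label{weigh}
Let $w=q^iz^{2(q-1)}$, where $i\ge0$ and $z$ is a positive integer prime to
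$q$. There are two matrices of weight $w$, with entries in
$\Omega_1\cup\{0\}$, whose orders have greatest common divisor $q$.
\end{lem}

\begin{proof}[\bf Proof]
Let $\rho$ be a prime factor of $z$, let $Q=\rho^{q-1}$, and let $\chi$ be a
multiplicative character of $\F_Q$ of order $q$, with $\chi(0)=0$. Let $x,x'$
run over representatives of the points of the projective $j$-space over $\F_Q$.
The matrix $(\chi(x\cdot x'))$ has weight $Q^j$, since two nonproportional
linear forms take their values independently. The case $j=2$ and the Kronecker
square of the case $j=1$ both have weight $Q^2$, and their orders $Q^2+Q+1$ and
$(Q+1)^2$ are coprime. Direct sums now give weight $Q^2$ in every large order
$y$.

Next let $y\ge q^i$. Define $F_j$ on $\{0,\ldots,q-1\}\times\Z_y$ by putting
$\omega^{xx'}$ in position $((x,u),(x',u+q^jx'))$ and $0$ elsewhere. It has
weight $q$. By the uniqueness of expansions in base $q$, each entry of
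$F_0F_1\cdots F_{i-1}$ is a sum with at most one nonzero term. This product has
weight $q^i$ and order $qy$.

Taking Kronecker products, we get weight $w$ in order $qy^e$ for a fixed $e$
and all large $y$. Choose two consecutive values of $y$.
\end{proof}

A {\em Hadamard order} is the order of a real Hadamard matrix. These orders are
closed under multiplication. If $\rho\equiv3\pmod4$ is prime, Paley's
construction \cite{Pa} gives both a Hadamard matrix of order $\rho+1$ and a
$\{0,\pm1\}$-matrix of order $\rho+1$ and weight $\rho$.

\begin{lem}\label{had}
Let $A,M$ be positive integers with $\gcd(M,6A)=1$, and let $y\in\Z$. There is
an increasing sequence of Hadamard orders, divisible by $A$ and congruent to
$y$ modulo $M$, whose consecutive ratios tend to $1$.
\end{lem}

\begin{proof}[\bf Proof]
Choose $x$ with $x(x-1)(x-y)$ prime to $M$. Take primes
$\rho_1,\rho_2\equiv-1\pmod{4A}$ with $\rho_1\equiv x-1$ and
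$\rho_2\equiv yx^{-1}-1\pmod M$. Then $(\rho_1+1)(\rho_2+1)$ is a Hadamard
order satisfying both congruences. Fix $\rho_1$, let $\rho_2$ vary, and apply
the prime number theorem for arithmetic progressions.
\end{proof}

\subsection{The quotient matrix}

In this part we construct the matrix which will prescribe the densities between
the copies of $\F_q^d$. We need the following packing theorem.

\begin{lem}[\bf Sauer and Spencer \cite{SS}]\label{pack}
Two graphs of order $n$ with maximum degrees $\Delta_1,\Delta_2$ can be placed
edge-disjointly on the same $n$ vertices if $2\Delta_1\Delta_2<n$.
\end{lem}

Let $\alpha\ge3$ be odd, let $\beta\ge1$, and put
\begin{equation}\label{M}
t=\alpha+\beta,\qquad N_0=\binom t\beta,\qquad M=4^{N_0}N_0\binom t{\beta+1}.
\end{equation}
For a prime $\ell\ge N_0$ with $\ell\equiv3\pmod8$, put
\begin{equation}\label{ab}
a_1=\ell^2\alpha-1,\qquad b_1=\ell^2\beta+1.
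\end{equation}
It will be essential that $M$ does not depend on $\ell$.

\begin{lem}\label{quot}
Let $h\ge2$ be a Hadamard order. For every sufficiently large multiple $m_1$ of
$\ell^2M$ there is a symmetric $\{0,\pm1\}$-matrix $Y$ of order $hm_1$ and type
$(ha_1,hb_1)$ such that
\begin{itemize}
\item[\rm(i)] all diagonal entries are $-1$ and all row sums are $-hb_1$;
\item[\rm(ii)] the graph formed by the entries $+1$ is an edge-disjoint union
of copies of $K_{h/2,h/2}$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Put $m_2=m_1/\ell^2$. Form $S(\alpha,\beta)[W]$, once with $W=H_\ell$ and once
with Paley's matrix of weight $\ell$. The orders $N_02^{\ell N_0}$ and
$N_0(\ell+1)^{N_0}$ have greatest common divisor $4^{N_0}N_0$. So a direct sum
of such matrices is a signed graph $T$ of order $m_2$ and type
$(\ell\alpha,\ell\beta)$. The block index gives a proper colouring $c$ of its
support with $N_0$ colours.

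For each of the $\ell+1$ lines $\Lambda$ through the origin of $\F_\ell^2$, let
$P_\Lambda$ be the orthogonal projection onto the functions of sum zero which
are constant on the cosets of $\Lambda$. These projections are mutually
orthogonal, and their sum is $I-J/\ell^2$. Index the columns of a Hadamard
matrix $(\eta_{i\Lambda})$ of order $\ell+1$ by the lines, and set
$E_i=\sum_\Lambda\eta_{i\Lambda}P_\Lambda$, so that $E_i^2=I-J/\ell^2$. The
matrix $A_\Lambda=\ell P_\Lambda+J/\ell$ is the $\{0,1\}$-matrix of the
relation $x-x'\in\Lambda$. For $i\ne j$ we have
$$\ell E_iE_j=\sum_\Lambda\eta_{i\Lambda}\eta_{j\Lambda}A_\Lambda,$$
which has zero diagonal and entries $\pm1$ elsewhere. Therefore the block
matrix
$$\widetilde T=\big(\ell\,T_{xy}E_{c(x)}E_{c(y)}\big)_{x,y\in[m_2]}$$
is a signed graph of order $m_1$. It vanishes on the vectors which are constant
on each block, and it has type $(\ell^2\alpha,\ell^2\beta)$ on their orthogonal
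complement.

Let $S$ and $S'$ be direct sums, of order $m_2$, of copies of $S(\alpha,\beta)$
and of $S(\alpha-1,\beta+1)$, respectively, where $S$ has row sums $-\beta$.
Both $S$ and $S'+I$ have type $(\alpha,\beta)$. By Lemma \ref{pack} we may
assume that the support of each is edge-disjoint from that of $T$. Then
$$R=S\otimes J+\widetilde T-I,\qquad R'=(S'+I)\otimes J+\widetilde T-I$$
are $\{0,\pm1\}$-matrices of order $m_1$ and type $(a_1,b_1)$. The matrix $R$
has diagonal entries $-1$ and row sums $-b_1$, while $R'$ has zero diagonal.

Finally we use rank one blocks, as in \cite{GS,Kh}. Let $u_1,\ldots,u_h$ be the
columns of a Hadamard matrix, with $u_1$ the all-ones vector. By Lemma
\ref{pack} there are relabelled copies $R_2,\ldots,R_h$ of $R'$ such that
$R_1=R,R_2,\ldots,R_h$ have edge-disjoint supports. Set
$$Y=\sum_{i=1}^hR_i\otimes u_iu_i^T.$$
This is a $\{0,\pm1\}$-matrix acting as $hR_i$ on
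$\mathbb{R}^{m_1}\otimes u_i$, which gives its type and its row sums. Its
diagonal blocks are $-J$. Every other block is $0$ or $\pm u_iu_i^T$, and so
splits into four constant submatrices of order $h/2$.
\end{proof}

\subsection{The matrices of character sums}

We now want matrices with two eigenvalues whose nonzero entries lie in
$\Omega_k$. Signs are not directly available here, because $-[D]$ is the
character sum of the complement of $D$. The following lemma supplies both the
character sums and the signs.

\begin{lem}\label{linked}
Let $N\ge2$. For $1\le i<j\le N$, let $\sigma_{ij}=\pm1$ and let $k_{ij}$ be an
integer with $0<k_{ij}<q$. There is a smooth positive integer $C_0$ with the
following property. For every positive multiple $C_1$ of $C_0$ there are an
integer $e\ge0$ and unitary matrices $U_1,\ldots,U_N$, of a common smooth
order, such that for all $i<j$ the nonzero entries of
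$$\sigma_{ij}\,C_1q^e\,U_iU_j^*$$
belong to $\Omega_{k_{ij}}$.
\end{lem}

\begin{proof}[\bf Proof]
We first obtain the required entries up to rational factors. We then equalize
the absolute values of these factors, and finally we correct their signs.

\vspace{4pt}\noindent{\em Step 1.} Let $D\subset\F_q$ have size $s$, where
$0<s<q$, and put $w=s(q-s)$. Let $\zeta(y)=q-s$ for $y\in D$ and $\zeta(y)=-s$
otherwise. For $y\in\F_q$ set $Z_y=\sum_{j=1}^q\zeta(y+j)\gamma_j$, so that
$Z_y^2=qwI$. The block matrices
$$B=(\omega^{xy}Z_y)_{x,y\in\F_q},\qquad B'=(\omega^{xy}I)_{x,y\in\F_q}$$
have weights $q^2w$ and $q$. The diagonal blocks of $BB'^*$ vanish, since
$\zeta$ has sum zero. For $x\ne x'$, its block $(x,x')$ is
$$\sum_y\omega^{(x-x')y}Z_y=q\sum_{j=1}^q\big[(x-x')(D-j)\big]\gamma_j,$$
whose nonzero entries lie in $\pm q\,\Omega_s$. Define the unitary matrices
$$A_s=\frac1{qw}\,B\otimes H_w\otimes I,\qquad
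A_s'=\frac1q\,B'\otimes I\otimes H_q.$$
Their nonzero entries are smooth rational multiples of elements of $\Omega_1$,
whereas those of $A_sA_s'^*$ are smooth rational multiples of elements of
$\Omega_s$.

Now take one tensor factor for each pair $i<j$. In this factor put $A_{k_{ij}}$
for the index $i$, put $A'_{k_{ij}}$ for the index $j$, and put $I$ for all
other indices. Let $V_1,\ldots,V_N$ be the resulting Kronecker products. In
every factor except that of the pair $i<j$, at least one of $V_i,V_j$ has the
identity. So the nonzero entries of $V_iV_j^*$ are smooth rational multiples of
elements of $\Omega_{k_{ij}}$.

\vspace{4pt}
The remaining two steps use the following operation. Call a pair $u=(i,x)$,
where $x$ is a row index of $V_i$, a {\em row}. Given unitary matrices $O_u$ of
a common order, one for each row, replace $V_i$ by
$\big(\bigoplus_xO_{(i,x)}\big)(V_i\otimes I)$. The entry $(x,y)$ of $V_iV_j^*$
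is then replaced by the block
\begin{equation}\label{op}
(V_iV_j^*)_{xy}\,O_{(i,x)}O_{(j,y)}^*.
\end{equation}

\noindent{\em Step 2.} For rows $u=(i,x)$ and $z=(j,y)$ with $i<j$ and
$(V_iV_j^*)_{xy}\ne0$, choose a smooth rational $c_{uz}=c_{zu}>0$ such that
this entry lies in $\pm c_{uz}\Omega_{k_{ij}}$. For all other pairs of distinct
rows put $c_{uz}=1$. Choose a smooth positive integer $F$ such that all the
numbers $w_{\{u,z\}}=F/c_{uz}$ are integers, and let $C_0$ be their product.
Given a multiple $C_1$ of $C_0$, define the integers
$$w_{\{u\}}=FC_1\Big/\prod_{z\ne u}w_{\{u,z\}}.$$
Let $O_u$ be a Kronecker product with one factor for each set $T$ of one or two
rows. This factor is $w_T^{-1/2}H_{w_T}$ if $u\in T$, and $I$ otherwise. In
$O_uO_z^*$ the factor of $T$ is the identity unless $T$ contains exactly one of
$u,z$. The product of the $w_T$ over these sets $T$ is
$$(FC_1)^2/w_{\{u,z\}}^2=(C_1c_{uz})^2.$$
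Hence $C_1c_{uz}O_uO_z^*$ is a $\{0,\pm1\}$-matrix. After the operation
(\ref{op}), the nonzero entries of $C_1V_iV_j^*$ lie in $\pm\Omega_{k_{ij}}$.

\vspace{4pt}\noindent{\em Step 3.} We use the quadratic phase bases of
Ivanovi\'c \cite{Iv}, namely the unitary matrices
$G_c=q^{-1/2}(\omega^{cy^2+xy})_{x,y\in\F_q}$ for $c\in\F_q$. Since
$q\equiv1\pmod4$, the evaluation of the quadratic Gauss sum shows that for
$c\ne c'$ all entries of $G_cG_{c'}^*$ lie in
$$\Big(\frac{c-c'}q\Big)q^{-1/2}\,\Omega_1.$$
Among the squares $c\notin\{0,1\}$, the Legendre symbol of $1-c$ takes the
value $1$ exactly $(q-5)/4$ times and the value $-1$ exactly $(q-1)/4$ times.
So both values occur.

Suppose that there are now $N'$ rows. Take two tensor factors for each pair
$\{u,z\}$ of rows. In each of them put $G_1$ for $u$, put $G_c$ for $z$, and
put $G_0$ for all other rows, where $c\notin\{0,1\}$ is a square. Such a factor
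contributes the sign of our choice to the pair $\{u,z\}$, and the sign $+$ to
every other pair. Let $O_u$ be the resulting Kronecker products. Two distinct
rows differ in exactly $2e$ factors, where $e=2N'-3$. Consequently, for any
prescribed signs $\sigma'_{uz}$, we can make the nonzero entries of
$q^eO_uO_z^*$ lie in $\sigma'_{uz}\Omega_1$ for all pairs at once.

For $u=(i,x)$ and $z=(j,y)$ with $i<j$, choose $\sigma'_{uz}$ so that
$\sigma_{ij}C_1(V_iV_j^*)_{xy}$ lies in
$\sigma'_{uz}\Omega_{k_{ij}}\cup\{0\}$. One more application of (\ref{op})
gives the matrices $U_i$. Their order is a product of powers of $2$ and $q$.
\end{proof}

We apply this lemma to a signed graph of fixed size, and enlarge the
eigenvalues separately by Lemma \ref{weigh}. In this way we can put sets of
size $2k$ in a part of the matrix which does not grow with the eigenvalues.

\begin{lem}\label{comp}
Let $a',b'$ be positive integers. There are a smooth positive integer $A$, a
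positive integer $\nu$, and a regular bipartite graph $P$ whose order and
degree are smooth, with the following property. For every positive multiple $s$
of $A$ there are Hermitian matrices $X_0,X_1,X_2$, with zero diagonal and of
type $(ks^{2(q-1)}a',ks^{2(q-1)}b')$, such that
\begin{itemize}
\item[\rm(i)] the nonzero entries of $X_1$ and $X_2$ lie in $\Omega_k$, and the
greatest common divisor of their orders is $\nu$;
\item[\rm(ii)] $X_0$ has the same order as $X_1$. It has a principal submatrix
with support $P$ and nonzero entries in $\Omega_{2k}$, and all its other
nonzero entries lie in $\Omega_k$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Let $S=S(a',b')$ have order $N$, labelled so that $S_{12}\ne0$. Add two indices
$1',2'$, regarded as duplicates of $1,2$, and apply Lemma \ref{linked} to the
$N+2$ indices. For $\sigma_{ij}$ take the corresponding entry of $S$, or $1$ if
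that entry is zero. Take $k_{1'2'}=2k$, and $k_{ij}=k$ for all other pairs. Use
$C_1=kC_0^{2(q-1)}$, write $C=C_1q^e$, and let $n$ be the order of the matrices
$U_i$. Put $A=C_0q^e$ and $\nu=Nnq^N$. Let $P$ be the bipartite graph formed by
the nonzero entries of $U_{1'}U_{2'}^*$. By (\ref{galois}), it is regular of
degree $(q-1)C^2/(2k(q-2k))$, which is smooth.

If $A$ divides $s$, then $w=ks^{2(q-1)}/C=(s/C_0)^{2(q-1)}/q^e$ has the form
required in Lemma \ref{weigh}. Let $W$ be one of the two matrices of weight $w$
given there, and let $B=S[W]$. For a row index $x$ of $B$, let $c(x)\in[N]$ be
the index of its block. The block matrix
$$X=\big(C\,B_{xy}\,U_{c(x)}U_{c(y)}^*\big)_{x,y}$$
is unitarily equivalent to $CB\otimes I$, so it has the required type. Every
nonzero $B_{xy}$ lies in $S_{c(x)c(y)}\Omega_1$, so the nonzero entries of $X$
lie in $\Omega_k$. The two choices of $W$ give $X_1$ and $X_2$.

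For $X_0$, use the same $B$ as for $X_1$. Pick one nonzero entry $B_{xy}$ with
$c(x)=1$ and $c(y)=2$, and change these two values of $c$ to $1'$ and $2'$. The
same formula now defines a matrix satisfying (ii), where the principal
submatrix consists of the blocks indexed by $x$ and $y$.
\end{proof}

\subsection{The proof of Theorem \ref{exact}}

We need two results on edge decompositions. The first is a special case of
Theorem 1.2 in \cite{BKLO}, which extends Wilson's theorem for complete graphs.

\begin{lem}[\bf Barber, K\"uhn, Lo and Osthus \cite{BKLO}]\label{bklo}
Let $F$ be a $\Delta$-regular graph with $\Delta\ge1$. There is an $\eta>0$
such that the following holds for all large $m$. If a graph $G$ of order $m$
has minimum degree at least $(1-\eta)m$, all its degrees are divisible by
$\Delta$, and $|E(F)|$ divides $|E(G)|$, then $G$ is an edge-disjoint union of
copies of $F$.
\end{lem}

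The second is a weak form of a theorem of H\"aggkvist \cite{Ha}. We include a
short proof.

\begin{lem}\label{hagg}
Let $P$ be a $\delta$-regular bipartite graph with $n$ vertices on each side,
where $\delta\ge1$, and let $L$ be a multiple of $n\delta^n$. Then $K_{L,L}$ is
an edge-disjoint union of copies of $P$.
\end{lem}

\begin{proof}[\bf Proof]
Identify both sides of $P$ with $\Z_n$. Take a proper edge colouring
$c(x,y)\in\Z_\delta$, and put $c(x,y)=0$ for non-edges. For
$(i,\xi)\in\Z_n\times\Z_\delta^n$, map the left vertex $x$ to
$(x+i,\xi+c(x,\cdot))$ and the right vertex $y$ to $(y,\xi_y)$. Consider a pair
$(x',\xi')\in\Z_n\times\Z_\delta^n$ and $(y,j)\in\Z_n\times\Z_\delta$. Exactly
one edge $xy$ at $y$ has colour $\xi'_y-j$, and this edge determines $i$ and
$\xi$. So the pair is covered exactly once. This decomposes
$K_{n\delta^n,n\delta}$, and hence $K_{L,L}$.
\end{proof}

\noindent{\bf The choice of the parameters.} Let $R_0$ be $16$ times the
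product of the odd primes below $q$. Choose a large $t$ of the form $q^j-1$
which is divisible by $R_0$. Choose $\beta$ with $1\le\beta\le t-3$ such that
$\beta\equiv7\pmod{16}$, $\beta\equiv-1$ modulo each odd prime below $q$, and
$|\beta/t-\varphi|+1/t<\varepsilon$. Then $\alpha=t-\beta$ is odd. Define $M$
by (\ref{M}). All digits of $t$ in base $q$ equal $q-1$, so $q\nmid M$ by
Lucas's theorem. Write
$$\kappa M=M_1M_2,$$
where the prime factors of $M_1$ are smaller than $q$ and those of $M_2$ are
larger than $q$. Note that $16$ divides $M_1$.

We have $k\alpha-\kappa\beta=kt-q\beta\equiv-q\beta\pmod{R_0}$. Thus
$q/(k\alpha-\kappa\beta)$ is congruent to $9$ modulo $16$, and to $1$ modulo
each odd prime below $q$. By Hensel's lemma it has a square root modulo $M_1$
which is congruent to $3$ modulo $8$. Dirichlet's theorem now gives a prime
$\ell>\max(q,N_0,M_2)$ with $\ell\equiv3\pmod8$ such that
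$$\ell^2(k\alpha-\kappa\beta)\equiv q\pmod{M_1},\qquad
\gcd\big((\ell^2\alpha-1)(\ell^2\beta+1),M_2\big)=1.$$
Indeed, the last condition excludes at most four nonzero residues modulo each
prime factor of $M_2$. Define $a_1,b_1$ by (\ref{ab}). Then
$b_1/(a_1+b_1)=\beta/t+1/(\ell^2t)$ is within $\varepsilon$ of $\varphi$, and
\begin{equation}\label{c1}
ka_1-\kappa b_1=\ell^2(k\alpha-\kappa\beta)-q\equiv0\pmod{M_1}.
\end{equation}
Since $ka_1b_1$ is prime to $\ell^2M_2$, Lemma \ref{had} gives a Hadamard order
$h_0$ with
\begin{equation}\label{c2}
ka_1b_1h_0\equiv ka_1-\kappa b_1\pmod{\ell^2M_2}.
\end{equation}

Apply Lemma \ref{comp} with $(a',b')=(h_0a_1,h_0b_1)$ to obtain $A$, $\nu$ and
$P$. Write $\nu=q^i\nu'$ with $q\nmid\nu'$, and let $L$ be the smooth number
$n\delta^n$ attached to $P$ in Lemma \ref{hagg}. By Lemma \ref{had}, we may let
$s$ run through a sequence of Hadamard orders, with consecutive ratios tending
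to $1$, such that
$$2LAM_1q^i\mid s,\qquad s\equiv1\pmod{\ell^2M_2}.$$
The sequence in Theorem \ref{exact} consists of the Hadamard orders
$h=h_0s^{2(q-1)}$. Choose $d_0$ with
$q^{d_0}\equiv1\pmod{\ell^2M_2(q-1)\nu'}$. This choice does not depend on $s$.

Fix $s$, let $d$ be a large multiple of $d_0$, and define $a,b,m$ by (\ref{m}).
Then $m=hm_1$, where
$$\kappa m_1=ka_1b_1hq^d-(ka_1-\kappa b_1).$$
By (\ref{c1}) and (\ref{c2}), the right side is divisible by both $M_1$ and
$\ell^2M_2$. So $m_1$ is an integer multiple of $\ell^2M$, and Lemma \ref{quot}
gives a matrix $Y$ of order $m$. The matrix $kY$ has type $(a,b)$, diagonal
entries $-k$ and row sums $-b$. Lemma \ref{comp} gives matrices $X_0,X_1,X_2$
of type $(a,b)$ which do not depend on $d$. Let $n_1$ be the order of $X_0$ and
$X_1$, and $n_2$ the order of $X_2$. Finally put
$$r=\frac{q^d-1}{q-1}.$$
Since $q^i\mid m$ and $\nu'\mid r$, we have $\nu\mid mr$.

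\vspace{6pt}\noindent{\bf The placement of the small matrices.} A {\em copy} of
$X_0$, $X_1$ or $X_2$ is obtained by mapping its index set injectively into
$[m]$. It {\em covers} the images of the edges of its support. We claim that
there is a family of copies with the following properties:
\begin{itemize}
\item every pair $ij$ with $Y_{ij}\ne-1$ is covered exactly once, by an entry
$[D_{ij}]$ with $|D_{ij}|=k(1+Y_{ij})$, and no other pair is covered;
\item every $i\in[m]$ belongs to exactly $r$ copies.
\end{itemize}
In the proof of this claim, ``bounded'' means bounded independently of $d$.

By Lemmas \ref{quot}(ii) and \ref{hagg}, the pairs with $Y_{ij}=1$ decompose
into copies of $P$. We extend each of these to a copy of $X_0$. We also place
$z$ copies of $X_2$, where $0\le z<n_1$ is chosen so that $n_1$ divides
$mr-zn_2$. Such a $z$ exists because $\nu\mid mr$.

This can be done greedily, one index at a time. The support of $Y$ has bounded
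degree. Hence each element of $[m]$ lies in a bounded number of copies of $P$,
and at most $cm$ further indices have to be placed, for some bounded $c$. We
always choose among the elements which have been chosen fewer than $2c$ times,
and there are at least $m/2$ of them. Then the union of the support of $Y$ and
the covered pairs always has bounded degree. So we can choose an element which
is distinct from the elements already in the current copy, and is not adjacent
to any of them in this union. Thus each entry outside the copies of $P$ covers
a new pair with $Y_{ij}=0$.

Let $e_i$ be the number of copies placed so far which contain $i$, and let $G'$
be the graph of the uncovered pairs with $Y_{ij}=0$. Its minimum degree is
$m-O(1)$. The diagonal of $(kY)^2=(a-b)kY+abI$ gives
$\sum_jk^2Y_{ij}^2=ab-k(a-b)$. Together with (\ref{m}), this yields
\begin{equation}\label{count}
\begin{split}
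\sum_{j=1}^m(k+kY_{ij})(\kappa-kY_{ij})
&=k\kappa m-(\kappa-k)b-ab+k(a-b)\\
&=ab(q^d-1)=(q-1)ab\,r.
\end{split}
\end{equation}
Every row of $X_0,X_1,X_2$ has squared norm $ab$. By (\ref{galois}), each copy
containing $i$ therefore accounts for exactly $(q-1)ab$ in the sum
(\ref{count}). For the same reason, the support $F$ of $X_1$ is regular of
degree $\Delta=(q-1)ab/(k\kappa)$. Each edge of $G'$ at $i$ contributes
$k\kappa$ to (\ref{count}), so the degree of $i$ in $G'$ is $\Delta(r-e_i)$.
Moreover,
$$\sum_i(r-e_i)\equiv mr-zn_2\equiv0\pmod{n_1},$$
so $|E(F)|=\Delta n_1/2$ divides $|E(G')|$. By Lemma \ref{bklo}, the graph $G'$
decomposes into copies of $F$, and $i$ lies in exactly $r-e_i$ of them. Placing
$X_1$ on each of them proves the claim.

\vspace{6pt}\noindent{\bf The graph and its spectrum.} Choose $r$ pairwise
nonproportional nonzero linear forms on $\F_q^d$. For each $i\in[m]$, assign
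them bijectively to the $r$ copies $\Gamma$ containing $i$, and write
$\psi_{i,\Gamma}$ for the form assigned to $\Gamma$. Define a graph $G$ on
$[m]\times\F_q^d$ by joining $(i,x)$ to $(j,y)$ if and only if the pair $ij$ is
covered, by $\Gamma$ say, and
$$\psi_{i,\Gamma}(x)-\psi_{j,\Gamma}(y)\in D_{ij}.$$
The copies are Hermitian, so $D_{ji}=-D_{ij}$, and $G$ is a simple graph. Let
$\mathbf{A}$ be its adjacency matrix.

Each vertex $(i,x)$ has $q^{d-1}k(1+Y_{ij})$ neighbours in
$\{j\}\times\F_q^d$. So $\mathbf{A}$ acts as $q^{d-1}(kJ+kY)$ on the functions
which are constant on each of these sets. In particular, $G$ is regular of
degree $q^{d-1}(km-b)$. On the functions of this kind with sum zero,
$\mathbf{A}$ has type $(q^{d-1}a,q^{d-1}b)$.

For a copy $\Gamma$, an element $j$ of $\Gamma$ and $c\in\F_q\setminus\{0\}$,
let $\chi_{j,\Gamma,c}$ be the function equal to
$\omega^{c\psi_{j,\Gamma}(y)}$ at $(j,y)$, and to $0$ outside
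$\{j\}\times\F_q^d$. For fixed $j$ these are exactly the nontrivial characters
of $\F_q^d$. They therefore form a basis of the orthogonal complement of the
space just considered. If $\Gamma'\ne\Gamma$ also contains $j$, then
$\chi_{j,\Gamma,c}$ sums to zero on every level set of $\psi_{j,\Gamma'}$.
Consequently,
$$\mathbf{A}\chi_{j,\Gamma,c}
=q^{d-1}\sum_{i:\ \Gamma\ \mathrm{covers}\ ij}[-cD_{ij}]\,\chi_{i,\Gamma,c}.$$
For fixed $\Gamma$ and $c$, the matrix $\mathbf{A}$ thus acts on the span of
the $\chi_{j,\Gamma,c}$ as $q^{d-1}$ times the image of $X_0$, $X_1$ or $X_2$
under the automorphism $\omega\mapsto\omega^{-c}$. The equation
$(X-aI)(X+bI)=0$ has integer coefficients, so this image satisfies it too.

We conclude that every eigenvalue of $\mathbf{A}$ on the orthogonal complement
of the all-ones vector is $q^{d-1}a$ or $-q^{d-1}b$. Since $K/v\to k/q$, the
graph $G$ is neither complete nor empty. Hence it is strongly regular with the
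stated parameters. This proves Theorem \ref{exact}, and with it Theorems
\ref{main} and \ref{en}.\hfill$\Box$

\vspace{6pt}\noindent{\bf Remark 3.1.} The graphs produced above are extremely
large. They also have $a_1\ne b_1$, since $\ell^2(\alpha-\beta)\ne2$, and so
$\lambda\ne\mu$. They can therefore approach the Koolen--Moulton bound at every
density, but they do not attain its exact form. We do not know whether the
densities of the strongly regular graphs with $\lambda=\mu$ are dense in
$[0,1]$.

\vspace{6pt}
We finish by comparing Theorem \ref{main} with some earlier families. The table
lists limit points up to complementation, where $Q$ is a prime power and
$j\ge2$ is an integer. The last column is the limiting ratio of the energy to
the bound (\ref{KM}), computed from (\ref{energy}) for $0<p<1$.

\begin{center}\begin{tabular}{|c|c|c|}\hline
family & limit of $(K/v,f/v)$ & energy ratio\\\hline
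Paley graphs & $(1/2,1/2)$ & $1$\\\hline
symplectic graphs & $(1/Q,1/2)$ & $1$\\\hline
Latin square type & $(p,p)$ & $2\sqrt{p(1-p)}$\\\hline
negative Latin square type & $(p,1-p)$ & $2\sqrt{p(1-p)}$\\\hline
graphs from \cite{GS,FJ} & $(1/2,1/j)$ & $2\sqrt{j-1}/j$\\\hline
graphs from \cite{W} & $(1/Q,1/j)$ & $2\sqrt{j-1}/j$\\\hline
Theorem \ref{main} & any $(p,\varphi)$ & any value in $[0,1]$\\\hline
\end{tabular}\end{center}

\end{document}
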